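# The Expected-Projection Method in Convex Optimization: Its Worst-Case Rate and Its Sensitivity to Wrong Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu [4] proposed to minimize a convex function over a convex body in $\mathbf R^n$ by averaging the projections onto its gradient cuts with respect to Lebesgue measure. He proved convergence, but gave no rate. We show that, for $n\ge2$ and 1-Lipschitz convex or quasi-convex functions on a body of unit diameter, the worst-case error in function value of the $k$-th iterate is of order
$$k^{-1/(n+1)}\min\Big\{n,\ 1+\frac{\log k}{n+1}\Big\}.$$
The implied constants depend only on the inradius of the body. No other averaging measure, chosen independently of the function, improves this order. If a fraction $\delta$ of the cuts is wrong, the method still converges, and the worst-case error of its limit is of order $\delta^{1/(n+1)}\big(1+\frac{\log(1/\delta)}{n+1}\big)^{n/(n+1)}$.

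**Keywords:** Expected projection, Gradient cut, Quasi-convex function, Rate of convergence, Error bound, Inconsistent feasibility problem.

**Classification:** 90C25, 65K05, 52A40

## 1 Introduction

**1.1** We study the following rate problem for the *expected-projection method* (EPM), in the form proposed for optimization in [4, Section 3.3].

**(RP):** Let $X\subset\mathbf R^n$, $n\ge 2$, be compact and convex with nonempty interior. Let $\lambda$ be Lebesgue measure and $\mu=\lambda/\lambda(X)$. Given a convex function $f$ with minimum $f_*$ over $X$, attach to each $y\in X$ the *cut*
$$Q_y=\{x\in X;\ \langle x-y,\nabla f(y)\rangle\le0\}, \tag{1}$$
and denote by $P_y$ the metric projection onto $Q_y$. Starting from $x^0\in X$, put
$$x^{k+1}=\mathbf P(x^k),\qquad \mathbf P(x)=\int_XP_y(x)\,d\mu(y). \tag{2}$$
How large can $f(x^k)-f_*$ be? Would another measure $\mu$ do better? And if some gradients are computed wrongly, so that the cuts may have no almost common point, how good is the limit?

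The method has no step size, needs no constants of $f$, and uses only the directions of the gradients. We therefore allow $f$ to be any Lipschitz *quasi-convex* function, that is, one with convex sublevel sets.¹

**1.2** The EPM was introduced by Butnariu and Flåm [5]. Butnariu [4, Theorem 2.2] proved that its iterates converge weakly exactly when $\mathbf P$ has a fixed point, whether or not the sets have an almost common point. One of his motives was that computational errors can destroy consistency.

The rates we know for the EPM concern the proximity function
$$F(x)=\tfrac12\int_X d^2(x,Q_y)\,d\mu(y), \tag{3}$$
or else assume regularity of the family of sets. Necoara, Richtárik and Patrascu [7] obtain $O(1/k)$ for $F$ at averaged iterates, and linear convergence if $F$ dominates a multiple of the squared distance to the solution set. Borwein, Li and Tam [2] treat finite families under Hölder regularity.

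These results do not answer (RP). For $f(x)=|x|$ on the unit ball, $F$ is a multiple of $f^{n+2}$. So the hypothesis for linear convergence fails, and the estimate $F=O(1/k)$ by itself yields nothing better than $k^{-1/(n+2)}$ for $f$. We have found no analysis of the rate of (1)–(2) in the literature.

**1.3** Theorem 2.2 answers the three questions of (RP), up to constants which depend only on the ratio of the inradius of $X$ to its diameter. The exponent is $1/(n+1)$, and Lebesgue measure is an optimal choice in order of magnitude. The method is thus much slower than Nesterov's normalized gradient method [8], which also uses only gradient directions but chooses its points adaptively.

The proof estimates the speed at which an iterate approaches a minimizer, in place of $F$. This gives an error bound valid for every Lipschitz quasi-convex function. That bound contains a logarithm which cannot be removed, and it governs the effect of wrong gradients. Along the iterates, however, the logarithm is capped by $n$. The reason is that an earlier iterate supplies a second direction of descent from the current one.

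Two ingredients come from elsewhere. Measuring progress by balls contained in sublevel sets is the idea of [8]. Using Lipschitz continuity to pass from one violated constraint to a set of them of definite measure is familiar from scenario optimization [6].

Section 3 treats smooth objectives, individual objectives, and a variant using one random cut per step.

¹ We use the sets (1), which are those of [4, (19)]. The explicit formula [4, (20)], after correction of a sign, projects onto the whole half-spaces instead. The two iterations coincide if $X$ contains a ball which is centered at a minimizer and contains $x^0$. Otherwise the half-space iteration may converge to a point outside $X$, as happens for a linear function on a disc.

## 2 The rate theorem

**2.1** Let $D$ be the diameter of $X$, and suppose that $X$ contains the closed ball $B(o,\kappa D)$. Throughout this section, $c$ and $C$ denote positive constants depending only on $\kappa$; their values may change from line to line. The volume $V_m$ of the unit ball of $\mathbf R^m$ satisfies $V_m\le2V_{m-1}$ and $V_{m-1}\le mV_m$, with $V_0=1$.

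A Lipschitz function is differentiable almost everywhere. Put $\nu_y=\nabla f(y)/|\nabla f(y)|$ where the gradient exists and is nonzero. Elsewhere put $\nu_y=0$ and $Q_y=X$. If $f$ is quasi-convex and $f(z)\le f(y)$, then $f\le f(y)$ on $[y,z]$. Differentiating at $y$ gives the classical implication (cf. [1])
$$z\in X,\quad f(z)\le f(y)\quad\Longrightarrow\quad z\in Q_y. \tag{4}$$
In particular, every cut contains every minimizer.

Write $R(x)=x-\mathbf P(x)$. The function $F$ is convex, $\nabla F=R$, and both $R$ and $\mathbf P$ are nonexpansive (see [4], [5]). The next lemma collects standard facts; estimates like (5) go back to Brézis and Lions [3].

**Lemma.** *Let $\mu$ be any Borel probability measure on $X$, and let $\{Q_y\}$ be any measurable family of nonempty closed convex subsets of $X$. Then the sequence (2) stays in $X$ and converges to a fixed point of $\mathbf P$. The numbers $|R(x^k)|$ are nonincreasing, and*
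$$|R(x^k)|\le\frac{2|x^j-x^k|}{k-j}\qquad(0\le j<k), \tag{5}$$
$$|x^k-x^0|^2\le2kF(x^0). \tag{6}$$

**Proof.** The sequence lies in $X$, and bounded EPM sequences in $\mathbf R^n$ converge to fixed points by [4, Theorem 2.2]. Monotonicity of $|R(x^k)|$ follows from the nonexpansiveness of $\mathbf P$.

Since $\nabla F$ is 1-Lipschitz, $F(x^{i+1})\le F(x^i)-\frac12|R(x^i)|^2$. Together with convexity, this gives, for every $z$,
$$|x^{i+1}-z|^2\le|x^i-z|^2-2\big(F(x^{i+1})-F(z)\big).$$
Summing with $z=x^0$ yields (6). For $z=x^k$ and $i<k$ we have $2(F(x^{i+1})-F(z))\ge(k-i-1)|R(x^k)|^2$. Hence $|x^j-x^k|^2\ge\binom{k-j}2|R(x^k)|^2$, which proves (5) when $k-j\ge2$. For $k-j=1$, use monotonicity. □

**2.2** For $0<t\le1$ put $\Lambda(t)=1+\log(1/t)$. The solution of (RP) is as follows.

**Theorem.** *Let $n\ge2$. There are constants $c,C>0$, depending only on $\kappa$, with the following properties.*

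**(A)** *Let $\mu=\lambda/\lambda(X)$ and let $f$ be quasi-convex and $L$-Lipschitz on $X$. If $x^0\in X$ is at distance $d>0$ from the set of minimizers, then for every $k\ge1$,*
$$f(x^k)-f_*\le CLD\,t\min\{n,\Lambda(t)\},\qquad t=\Big(\frac d{Dk}\Big)^{1/(n+1)}. \tag{7}$$

**(B)** *For every Borel probability measure $\mu$ on $X$ and every $k\ge1$, there are a convex, continuously differentiable, 1-Lipschitz function $f$ on $\mathbf R^n$ and a point $x^0\in X$ such that*
$$f(x^k)-f_*\ge cD\,t\min\{n,\Lambda(t)\},\qquad t=k^{-1/(n+1)}. \tag{8}$$

**(C)** *Let $\mu$ and $f$ be as in (A), and let $0<\delta\le1$. On a set of measure at most $\delta$, replace the cuts, measurably, by arbitrary nonempty closed convex subsets of $X$. Then every EPM sequence of the new family converges, and its limit $\bar x$ satisfies*
$$f(\bar x)-f_*\le CLD\,t\,\Lambda(t)^{n/(n+1)},\qquad t=\delta^{1/(n+1)}. \tag{9}$$
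*Conversely, there is a function $f$ as in (B) whose gradient can be falsified on a set of measure at most $\delta$ so that every limit satisfies $f(\bar x)-f_*\ge cD\,t\,\Lambda(t)^{n/(n+1)}$.*

**2.3** The theorem and its proof also give the following.

(j) The function $t\min\{n,\Lambda(t)\}$ is nondecreasing, so (A) and (B) determine the worst case uniformly in $n$ and $k$. For $k\ge e^{n^2}$ it is of order $nLD\,k^{-1/(n+1)}$.

(jj) In (7), $L$ may be replaced by a Lipschitz constant of $f$ on the sublevel set $\{y\in X;\ f(y)\le f(x^k)\}$.

(jjj) Inequality (9) holds at every point $\bar x\in X$ with $|\bar x-\mathbf P(\bar x)|\le\delta D$, where $\mathbf P$ is the operator of the correct cuts.

**2.4** We begin with the upper bounds, so $\mu=\lambda/\lambda(X)$. After rescaling and translating, we may assume that $D=L=1$, that $f_*=0$, and that $0$ is a minimizer. In (A) we choose it nearest to $x^0$. Note that $\lambda(X)\le V_n$.

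Only three properties will be used:

- $f$ is quasi-convex and 1-Lipschitz on $X$, with $f(0)=\min f=0$;
- $Q_y=\{x\in X;\ \langle\nu_y,x-y\rangle\le0\}$ contains $0$ for every $y$;
- $\nu_y$ is the direction of $\nabla f(y)$ at almost every point where this gradient is nonzero.

They persist if we keep the cuts and replace $f$ by $\min\{f,f(x^k)\}$ divided by its Lipschitz constant. Thus (jj) will be proved together with (A).

For $x\in X\setminus\{0\}$, put $u=x/|x|$ and define
$$\rho(x)=\langle R(x),u\rangle,\qquad J_x(y)=\langle\nu_y,x-y\rangle_+\,\langle\nu_y,u\rangle .$$
We call $\rho(x)$ the *radial speed*, and set $\rho(0)=0$.

**Lemma.** *We have $J_x\ge0$, $|P_y(x)|\le|x|$, and*
$$\int_XJ_x\,d\mu\ \le\ \rho(x)\ \le\ 2\int_X\big(|x|-|P_y(x)|\big)\,d\mu(y)\ \le\ 2\big(|x|-|\mathbf P(x)|\big). \tag{10}$$

**Proof.** Recall that
$$\langle x-P_y(x),x-z\rangle\ge|x-P_y(x)|^2\qquad(z\in Q_y). \tag{11}$$
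Let $h=\langle\nu_y,x-y\rangle$. If $h\le0$, then $P_y(x)=x$ and $J_x(y)=0$.

If $h>0$, then $0\in Q_y$ gives $\langle\nu_y,x\rangle\ge h$. So $s=h/\langle\nu_y,u\rangle$ lies in $(0,|x|]$, and $z=x-su$ belongs to $Q_y$. By (11), $s\langle x-P_y(x),u\rangle\ge h^2$. That is, $\langle x-P_y(x),u\rangle\ge J_x(y)>0$. Integration gives the first inequality of (10).

Next, (11) with $z=0$ gives $|x|^2-|P_y(x)|^2\ge\langle x-P_y(x),x\rangle\ge0$. Hence $2(|x|-|P_y(x)|)\ge\langle x-P_y(x),u\rangle$, which gives the second inequality. The third follows from the convexity of the norm. □

**2.5** The basic estimate says that a drop of $f$, seen from $x$, produces radial speed in proportion to its shadow on $u^\perp$.

**Lemma.** *Let $x\in X\setminus\{0\}$, and let $S\subset X$ be a segment or a point, whose orthogonal projection onto $u^\perp$ has length $\ell$. Suppose that $\eta=\beta-\alpha>0$ and*
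$$f(q)\le\alpha,\qquad f\big(x+\tfrac14(q-x)\big)\ge\beta\qquad\text{for all }q\in S.$$
*Then*
$$\int_{\{\alpha<f<\beta\}}J_x\,d\mu\ \ge\ c^{\,n+1}\eta^n(\eta+\ell). \tag{12}$$

**Proof.** Note that $\eta\le1$. Put $\theta=\eta/4$ and $\sigma=\kappa\theta/2$. Let $A$ be the closed $\sigma$-neighborhood of $(1-\theta)S+\theta o$.

If $q\in A$, then $B(q,\sigma)\subset(1-\theta)q_0+\theta X$ for some $q_0\in S$. So this ball lies in $X$, within distance $\theta$ of $q_0$. Consequently
$$f\le\alpha+\eta/4\ \text{ on }B(q,\sigma),\qquad f\big(\tfrac34x+\tfrac14q\big)\ge\beta-\eta/4 .$$

Consider the segment $y(s)=\frac14q+\frac34sx$, $0\le s\le1$. It is parallel to $u$ and lies in the interior of $X$. Since $y(0)\in[0,q]$, quasi-convexity gives $f(y(0))\le\alpha+\eta/4$, while $f(y(1))\ge\beta-\eta/4$. Therefore the integral of $\partial_uf$, with respect to length, over the part of the segment where
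$$\alpha+\eta/4<f<\beta-\eta/4\quad\text{and}\quad\partial_uf>0$$
is at least $\eta/2$.

Let $y=y(s)$ be a point of that part at which $f$ is differentiable and $\nu_y$ is the direction of the gradient. Then $\langle\nu_y,u\rangle\ge\partial_uf(y)>0$, because $|\nabla f|\le1$. By (4), $B(q,\sigma)\subset Q_y$, so $\langle\nu_y,y-q\rangle\ge\sigma$. Since $sx-y=\frac13(y-q)$, we obtain
$$\langle\nu_y,x-y\rangle\ge\langle\nu_y,sx-y\rangle\ge\sigma/3 .$$
Thus $J_x(y)\ge\frac\sigma3\,\partial_uf(y)$. By Fubini's theorem, on almost every line which is parallel to $u$ and meets $\frac14A$, the integral of $J_x\mathbf 1_{\{\alpha<f<\beta\}}$ is at least $\sigma\eta/6$.

The projection of $\frac14A$ onto $u^\perp$ is the $(\sigma/4)$-neighborhood of a segment of length at least $\ell/8$. Hence the left side of (12) is at least
$$\frac{\sigma\eta}{6V_n}\Big(V_{n-1}(\sigma/4)^{n-1}+V_{n-2}(\sigma/4)^{n-2}\,\frac\ell8\Big).$$
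As $\sigma=\kappa\eta/8$, this proves (12). □

**2.6** We first apply this estimate along the segment from $x$ to the minimizer.

**Lemma.** *If $x\in X$ and $0<\Delta\le|x|$, then*
$$f(x-\Delta u)\le C\rho(x)^{1/(n+1)}\big(1+\log(|x|/\Delta)\big)^{n/(n+1)}. \tag{13}$$

**Proof.** Let $m=\lceil\log_4(|x|/\Delta)\rceil$ and $q_i=(1-4^{-i})x$ for $0\le i\le m$. By quasi-convexity, $f$ is nondecreasing along $[0,x]$. So the numbers $\eta_i=f(q_{i+1})-f(q_i)$ are nonnegative, and the intervals $(f(q_i),f(q_{i+1}))$ are disjoint.

Since $q_{i+1}=x+\frac14(q_i-x)$, Lemma 2.5 with $S=\{q_i\}$ and (10) give $\sum_{i<m}\eta_i^{n+1}\le C^{n+1}\rho(x)$. By Hölder's inequality,
$$f(x-\Delta u)\le f(q_m)=\sum_{i<m}\eta_i\le C\rho(x)^{1/(n+1)}m^{n/(n+1)}.\qquad\square$$

Taking $\Delta=t$ when $|x|>t$, and using the Lipschitz condition, we get the error bound
$$f(x)\le t+C\rho(x)^{1/(n+1)}\Lambda(t)^{n/(n+1)}\qquad(x\in X,\ 0<t\le1). \tag{14}$$
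Since $\rho\le|R|$, this proves (jjj).

It also proves (9). By Lemma 2.1, the sequences of the altered family converge to fixed points $\bar x\in X$ of the altered operator. That operator differs from $\mathbf P$ by at most $\delta$ on $X$, so $|R(\bar x)|\le\delta$.

**2.7** The logarithm in (14) counts the scales at which $f$ drops along one ray. When $f$ also drops in a second direction, the shadows become wider and the contributions of the scales form a geometric series.

**Lemma.** *Let $x,a\in X$ with $0<\Delta=|a-x|\le|x|$, and put $z=x-\Delta u$. Suppose that $|a-z|\ge\Delta/2$ and that $\rho(x)\le\tau^{n+1}$, where $\tau>0$. Then*
$$f(x)\le\max\{f(a),f(z)\}+Cn\tau. \tag{15}$$

**Proof.** Put $m_0=\max\{f(a),f(z)\}$ and $g=\max\{f,m_0\}$. Parametrize the triangle with vertices $x,z,a$ by
$$p(s,s')=x+s(z-x)+s'(a-x),\qquad s,s'\ge0,\quad s+s'\le1 .$$
The function $g$ is quasi-convex and takes its least value $m_0$ on the whole side $[z,a]$. Increasing $s$ or $s'$ moves $p$ along a segment ending on that side. Hence $g\circ p$ is nonincreasing in each variable.

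Let $\psi(s)=g(p(s,s))$ for $0\le s\le\frac12$, and let $w=|z+a-2x|$. Then $\psi$ is nonincreasing and $w$-Lipschitz, $\psi(0)\ge f(x)$, and $\psi(\frac12)=m_0$.

The rhombus spanned by $z-x$ and $a-x$ has area $\frac12w|a-z|\ge w\Delta/4$. So the projection of $a-x$ onto $u^\perp$ has length at least $w/4$.

Let $s=2^{-i}$ with $i\ge3$, and put $\eta_i=\psi(s)-\psi(2s)$. Consider the segment
$$S=\{p(2s,s');\ 2s\le s'\le4s\},$$
whose projection onto $u^\perp$ has length at least $sw/2$. For $q=p(2s,s')\in S$ we have $f(q)\le\psi(2s)$. At the point $x+\frac14(q-x)=p(s/2,s'/4)$ we have $g\ge\psi(s)$. If $\eta_i>0$, then $\psi(s)>m_0$, so $f=g$ at this point. Lemma 2.5 and (10) now give
$$\eta_i^{\,n}\,2^{-i}w\le(C\tau)^{n+1}.$$

The indices $i\ge3$ with $2^{-i}w\ge\tau$ therefore contribute
$$\sum\eta_i\le C\tau\sum\big(2^i\tau/w\big)^{1/n}\le\frac{C\tau}{1-2^{-1/n}}\le Cn\tau .$$
The sum over the remaining indices telescopes, and is at most $2\tau$ because $\psi$ is $w$-Lipschitz. Thus $\psi(0)\le\psi(\frac14)+Cn\tau$.

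Finally, Lemma 2.5 with $S=\{p(\frac12,\frac12)\}$ gives $\psi(\frac14)\le\psi(\frac18)\le m_0+C\tau$. □

**2.8** We now prove (A). Write $b=x^k$, $r_i=|x^i|$ and $t=(d/k)^{1/(n+1)}$. By (10), the $r_i$ are nonincreasing, with $r_0=d$. By (5),
$$|R(x^i)|\le4d/i\qquad(i\ge1). \tag{16}$$
Hence (14) gives $f(b)\le Ct\Lambda(t)$. It remains to show that $f(b)\le Cnt$.

If $|b|\le64d/k$, then $f(b)\le|b|\le64t$. So assume $|b|>64d/k$, which forces $k>64$.

*Choice of an earlier iterate.* We claim that there is an iterate $a$ with $|a|\ge|b|$ such that $\Delta=|a-b|$ and $\xi=\Delta/|b|$ satisfy
$$\xi\le\tfrac12,\qquad\max\{\rho(a),\rho(b)\}\le32\,t^{n+1}\sqrt\xi. \tag{17}$$

For $i\le k$, the numbers $e_i=\sqrt{r_i-r_k}$ are nonincreasing and lie in $[0,\sqrt d]$. There are at least $k/5$ integers in $[k/4,k/2]$. One of them, $j$, thus satisfies $e_j-e_{j+1}\le5\sqrt d/k$. Since $e_j^2\le|x^j-b|$, inequalities (10) and (5) give
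$$\rho(x^j)\le2(e_j^2-e_{j+1}^2)\le\frac{20\sqrt{d\,|x^j-b|}}k,\qquad\rho(b)\le\frac{4|x^j-b|}k .$$
If $|x^j-b|\le|b|/2$, then $a=x^j$ satisfies (17), because $|b|\le d$.

Otherwise, let $a$ be the first iterate after $x^j$ with $|a-b|\le|b|/2$. By (16), all steps from index $j$ on have length at most $16d/k\le|b|/4$. So $\xi\ge\frac14$, and $\rho(a),\rho(b)\le16d/k$. Again (17) holds.

*Conclusion.* If $\xi=0$, then $\rho(b)=0$, and (14) gives $f(b)=0$. Otherwise put
$$a'=a-\frac\Delta8\frac a{|a|},\qquad\Delta'=|a'-b|,\qquad z=b-\Delta'\frac b{|b|}.$$
Then $\frac78\Delta\le\Delta'\le\frac98\Delta\le|b|$. Since $|a|\ge|b|$,
$$|a'-z|\ge|a'|-|z|\ge\Delta'-\Delta/8\ge\Delta'/2 .$$

Let $\tau=4t\,\xi^{1/(2n+2)}$. By (17), $\rho(a)$ and $\rho(b)$ are at most $\tau^{n+1}$. Apply Lemma 2.6 at $a$ and at $b$, noting that $|a|\le\frac32|b|$. It gives
$$\max\{f(a'),f(z)\}\le Ct\,\xi^{1/(2n+2)}\big(1+\log(1/\xi)\big)\le Cnt .$$
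Lemma 2.7, applied to $b$ and $a'$, now yields $f(b)\le Cnt$. This proves (A) and (jj). □

**2.9** Both lower bounds come from one family of functions, which drop by about the same amount at every scale along a narrow valley. We keep $D=1$, but no longer place a minimizer at the origin.

Put $\ell=\kappa/8$, let $0<\eta\le\ell$, and put $\gamma=\eta^3$. For $y=(v,s)\in\mathbf R^{n-1}\times\mathbf R$ define $G(y)=h(v)+\phi(s)$, where $h(0)=\phi(0)=0$ and
$$\nabla h(v)=\frac v{\max\{|v|,\gamma\}},\qquad
\phi'(s)=\begin{cases}-1,&s\le0,\\[2pt]-\dfrac\eta{\eta+s}\,\min\{1,(2-s/\ell)_+\},&s\ge0.\end{cases}$$
The function $G/\sqrt2$ is convex, continuously differentiable and 1-Lipschitz. Also $h\ge0$, $\phi$ is nonincreasing, and $\phi(s)=-\eta\log(1+s/\eta)$ on $[0,\ell]$.

Let $H(y)$ be the distance from $0$ to the half-space $\{x;\ \langle x-y,\nabla G(y)\rangle\le0\}$. We have
$$\langle-y,\nabla G(y)\rangle=-\frac{|v|^2}{\max\{|v|,\gamma\}}-s\phi'(s).$$
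Here $-s\phi'(s)$ is always less than $\eta$, and is positive only for $0<s<2\ell$. Moreover, $|\nabla G|\ge1$ when $|v|\ge\gamma$. It follows that
$$\begin{aligned}&H=0\ \text{ outside }\{|v|<\eta,\ 0<s<2\ell\},\\ &H\le3\ell\ \text{ everywhere},\qquad H\le\eta\ \text{ where }|v|\ge\gamma .\end{aligned} \tag{18}$$
Since $\gamma^{n-1}\le\eta^{n+1}$, we get $\int_{\mathbf R^n}H^2d\lambda\le4\ell V_{n-1}\eta^{n+1}$.

To prove (B), let $w\in B(o,\kappa/2)$, and take $f(y)=G(y-w)/\sqrt2$ and $x^0=w$. Because $B(w,3\ell)\subset X$, we have $d(w,Q_y)=H(y-w)$. Averaging over $w$ by Fubini's theorem, we find a $w$ for which
$$2F(w)=\int_XH(y-w)^2d\mu(y)\le\frac{4\ell V_{n-1}\eta^{n+1}}{V_n(\kappa/2)^n}\le(C_1\eta)^{n+1}.$$
Here $C_1\ge1$ depends only on $\kappa$.

Let $t=k^{-1/(n+1)}$ and $\eta=\ell t/(e^2C_1)$. By (6), $|x^k-w|\le\ell e^{-n}$. Compare $x^k$ with the point $w+(0,\ell)\in X$:
$$\sqrt2\,\big(f(x^k)-f_*\big)\ge\phi(\ell e^{-n})-\phi(\ell)\ge\eta\log\frac1{\eta/\ell+e^{-n}} .$$
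Put $m=\min\{n,\Lambda(t)+1\}\ge2$. Both $\eta/\ell$ and $e^{-n}$ are at most $e^{-m}$. So the right side is at least $\eta(m-\log2)\ge\eta m/2$, which proves (8). □

**2.10** It remains to prove the converse in (C). Now $\mu=\lambda/\lambda(X)$. Translate so that $o=0$, take $f=G/\sqrt2$, and let $e$ be the last coordinate vector.

By rotational symmetry in $v$, we have $R(0)=\int H(y)\nu_y\,d\mu(y)=-\sigma e$ for some $\sigma>0$. Where $|v|\ge\gamma$ and $s>0$, we have $|\langle\nu_y,e\rangle|\le\eta/(\eta+s)$. Hence (18) gives
$$\sigma\le\frac{V_{n-1}}{V_n\kappa^n}\Big(\eta^{n+1}\log(1+2\ell/\eta)+2\ell\gamma^{n-1}\Big)\le(C\eta)^{n+1}\Lambda(\eta).$$
Let $t=\delta^{1/(n+1)}$ and $\eta=c_1t\Lambda(t)^{-1/(n+1)}$, with $0<c_1\le\ell/3$. Then $\Lambda(\eta)\le(2+\log(1/c_1))\Lambda(t)$. So we can fix $c_1$, depending only on $\kappa$, such that $\sigma\le(2\ell)^{n+1}\delta$.

The ball $B(-4\ell e,2\ell)$ lies in $X$ and has measure at least $(2\ell)^n$. It therefore contains a concentric ball $E$ with $\mu(E)=\sigma/(4\ell)\le\delta$. On $E$, replace $\nabla f$ by $e$.

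For $y=(v,s)\in E$, the correct cut contains $0$, whereas the projection of $0$ onto the false cut is $se$. The change thus adds $4\ell\mu(E)e=\sigma e$ to $R(0)$. So $0$ is a fixed point of the altered operator, and hence a minimizer of the altered proximity function.

It is the only one. If $x'$ were another minimizer, then almost every one of the squared distance functions would be affine on $[0,x']$. When $H(y)>0$, the squared distance to $Q_y$ equals $\langle\nu_y,x-y\rangle^2$ for $x$ near $0$. So $\langle\nu_y,x'\rangle=0$ for almost all such $y$. These normals span $\mathbf R^n$, whence $x'=0$.

All EPM sequences of the altered family therefore converge to $0$, and
$$\sqrt2\,(f(0)-f_*)\ge\eta\log(1+\ell/\eta)\ge\eta\Lambda(t)=c_1t\,\Lambda(t)^{n/(n+1)} .$$
The theorem is proved. □

## 3 Applications of the rate theorem

In this section $n\ge2$ and $\mu=\lambda/\lambda(X)$.

**3.1** *Smooth objectives.* Smoothness doubles the exponent when the constraint is inactive, although the method makes no use of it.

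**Corollary.** *Let $f$ be convex on $\mathbf R^n$ with $M$-Lipschitz gradient, and suppose that $X$ contains a global minimizer of $f$. Then*
$$f(x^k)-f_*\le Cn^2MD^2k^{-2/(n+1)} ,$$
*where $C$ depends only on $\kappa$. For fixed $X$ and $n\ge4$, this order in $k$ is attained in the worst case by convex quadratic functions.*

**Proof.** Let $\varepsilon=f(x^k)-f_*$. On $\{f\le f(x^k)\}$ we have $|\nabla f|\le\sqrt{2M\varepsilon}$. The upper bound follows from 2.3(jj).

For the lower bound, take $D=1$, $o=0$ and $\ell=\kappa/8$. Let $f(v,s)=\frac12(|v|^2+\theta^2s^2)$ with $0<\theta\le1$, and let $x^0=(0,\ell)$. Then
$$\langle x^0-y,\nabla f(y)\rangle=\theta^2s(\ell-s)-|v|^2 .$$
Thus $x^0\notin Q_y$ only if $0<s<\ell$ and $|v|<\theta\ell$, and in that case $d(x^0,Q_y)\le\theta^2\ell^2/|v|$. For $n\ge4$ the function $|v|^{-2}$ is locally integrable on $\mathbf R^{n-1}$, so $F(x^0)=O(\theta^{n+1})$.

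Take $\theta$ to be a small multiple of $k^{-1/(n+1)}$. Then (6) gives $|x^k-x^0|\le\ell/2$, and so $f(x^k)\ge\theta^2\ell^2/8$. □

We do not determine the worst case for smooth objectives when $n=2$ or $3$.

**3.2** *Individual objectives.* The function in Theorem 2.2(B) depends on $k$. The next result shows that this is unavoidable, and also that good conditioning helps very little.

**Corollary.**

*(a) For each Lipschitz quasi-convex $f$ and each $x^0\in X$, the iterates converge to a minimizer, and $f(x^k)-f_*=o(k^{-1/(n+1)})$.*

*(b) Let $f$ be strongly convex on $\mathbf R^n$ with Lipschitz gradient, and let its minimizer $x^*$ be interior to $X$. Then, for each $x^0\in X\setminus\{x^*\}$, the numbers $k^{1/n}|x^k-x^*|$, $k\ge1$, lie between two positive constants.*

**Proof.** The iterates converge by Lemma 2.1, and their limit is a minimizer by (7). Applying (7) with initial point $x^{\lfloor k/2\rfloor}$ gives (a).

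For (b), put $r_k=|x^k-x^*|$, and let $K$ denote constants depending on $f$ and $X$. Apply 2.3(jj) to the steps from $x^k$ to $x^{2k}$, with the gradient bound used in 3.1. By strong convexity, $r_{2k}\le K(r_k/k)^{1/(n+1)}$. So $b_k=k^{1/n}r_k$ satisfies $b_{2k}\le Kb_k^{1/(n+1)}$, and is bounded along the powers of 2. Since $r_k$ is nonincreasing, $b_k$ is bounded.

For $y\ne x^*$, the point $x^*$ is interior to $Q_y$. Hence $|x-P_y(x)|<|x-x^*|$ for $x\ne x^*$, and no $r_k$ vanishes. By (4), $P_y$ moves $x^k$ only if $f(y)<f(x^k)$, which implies $|y-x^*|\le Kr_k$. Therefore $r_{k+1}\ge r_k(1-Kr_k^n)$. For large $k$ this gives $r_{k+1}^{-n}\le r_k^{-n}+K$, and the lower bound follows. □

**3.3** *One random cut per step.* Evaluating the integral in (2) is expensive. For a version that needs only one gradient and one projection per step, the same exponent holds on average, up to a logarithmic factor.

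**Corollary.** *Let $f$ be quasi-convex and $L$-Lipschitz on $X$. Let $y_0,y_1,\dots$ be independent and uniformly distributed in $X$, and put $x^{i+1}=P_{y_i}(x^i)$ with $x^0\in X$. Then, with $t=k^{-1/(n+1)}$ and $C$ depending only on $\kappa$,*
$$\frac1k\sum_{i=0}^{k-1}\mathbf E\big[f(x^i)-f_*\big]\le CLD\,t\,\Lambda(t)^{n/(n+1)} .$$
*If $f$ is convex, the same bound holds for the expected error at the mean of $x^0,\dots,x^{k-1}$.*

**Proof.** Normalize as in 2.4. The middle inequality of (10) gives $\mathbf E\rho(x^i)\le2\,\mathbf E(|x^i|-|x^{i+1}|)$. Hence $\frac1k\sum_{i<k}\mathbf E\rho(x^i)\le2/k$. Now average (14) and use the concavity of $\rho\mapsto\rho^{1/(n+1)}$. The last assertion follows from Jensen's inequality. □
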